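# GRADIENT METHODS OF MAXIMIZATION WITH PERTURBED STEP SIZES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that a maximum $c$ of a function $f$ of $n$ variables is sought by the iteration

$$x_{m+1}=x_m+h_m\,\delta(x_m),\tag{1}$$

where $\delta$ is the gradient relative to a fixed metric. Crockett and Chernoff [1, Theorem 4] showed that, for steps in a certain interval, the error $x_m-c$ lines up with the directions in which $f$ is least curved at $c$. The smallest eigenvalue can then be read off from the iterates. They require the initial error to have a definite share in those directions, and to be small in relation to that share. Recent work [2] obtains the alignment for almost every initial point. Neither result covers an arbitrary given initial point.

Here the initial point is arbitrary and the steps are perturbed. *For a generic smooth function, and from every noncritical initial point, choosing only the first $n$ step sizes at random gives $x_n$ a probability density.* It follows that convergence to $c$ is almost surely accompanied by alignment. The later steps may be any preassigned sequence that eventually lies in the interval of [1] and satisfies a mild nonsingularity condition (§4).

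We also treat functions that are not generic. For every $C^2$ function with a nondegenerate maximum, and random steps in the interval of [1], we give an almost sure necessary and sufficient test for alignment (§3). For $C^3$ functions with simple eigenvalues at $c$, we show that convergent iterates with random steps spread over a subspace spanned by eigenvectors. Any nonzero initial share then suffices for alignment (§5). Under the same hypotheses on $f$ we find the asymptotic form of a geometrically decreasing error for long random steps (§6).

The new conclusions hold for almost all steps, and we shall see that they cannot hold for all. We give no bound for the number of iterations needed before alignment sets in.

**2. Assumptions and notation.** Let $n\ge2$, let $f$ be at least of class $C^2$ on $\mathbb R^n$, and let $B$ be a positive definite symmetric matrix. Lengths and scalar products refer to $u\cdot v=u'Bv$. Put

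$$\delta(x)=B^{-1}\nabla f(x),\qquad A(x)=-D\delta(x)=-B^{-1}\nabla^2f(x).$$

The operator $A(x)$ is self-adjoint. We assume that $\delta(c)=0$ and that $A(c)$ has eigenvalues

$$\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}=\dots=\lambda_n>0,\qquad r\ge1,$$

with orthonormal eigenvectors $\mu_i$. Each vector splits as $v=v^F+v^S$, where the fast part $v^F$ lies in the span of $\mu_1,\dots,\mu_r$ and the slow part $v^S$ is orthogonal to that span. Write

$$e_m=x_m-c=\sum_i k_i^{(m)}\mu_i,\qquad R(m)=|e_m^F|^2/|e_m|^2 .$$

The sequence is *aligned* if $x_m\to c$, no $x_m$ equals $c$, and $R(m)\to0$. Since $\delta(x_m)=-A(c)e_m+o(e_m)$, the corresponding ratio for the gradient then also tends to zero.

Fix $\epsilon>0$ so that

$$J=\Big[\frac{\epsilon}{\lambda_n},\ \frac{2-\epsilon}{\lambda_1+\lambda_n}\Big]$$

has positive length. The theorem of [1] states that for each $\eta>0$ there is a neighborhood of $c$ in which $R(0)<1-\eta$ implies alignment for all steps in $J$.

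We call the steps *random* if they are independent and each has a density. The densities may differ and may be arbitrarily concentrated. The point $x_0$ is never random.

For fixed $x_0$ let $\Phi_m(h_0,\dots,h_{m-1})=x_m$. Let $T_m$ be the range of the derivative of $\Phi_m$, with $T_0=\{0\}$. This space consists of the directions in which $x_m$ can be moved by adjusting the earlier steps. Our arguments compare it with the Krylov space

$$K(x)=\operatorname{span}\{\delta(x),\,A(x)\delta(x),\,\dots,\,A(x)^{n-1}\delta(x)\}.$$

**3. A test for the limiting direction.** For $x$ near $c$, let $\Pi(x)$ be the orthogonal projection belonging to the $n-r$ smallest eigenvalues of $A(x)$. If $f$ is quadratic, alignment occurs exactly when $\Pi\delta(x_0)\neq0$. In general the same test is almost surely correct, provided that we use the Hessian at the current point and repeat the test a few times.

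THEOREM 1. *Let $f$ be of class $C^2$ and let all steps lie in $J$. There is a ball $U$ about $c$, depending only on $f$, $B$ and $\epsilon$, with the following properties.*

(a) *For every step sequence, $x_0\in U$ implies $x_m\to c$. The points $x_0\in U$ that do not give alignment form a null set. They satisfy $|e_0^S|=o(|e_0^F|)$ as $x_0\to c$, uniformly in the steps.*

(b) *Fix any $x_0\in U$, any $N$, and any $h_N,h_{N+1},\dots$. For almost all $(h_0,\dots,h_{N-1})$, the sequence is aligned provided that $\Pi(x_m)\delta(x_m)\ne0$ for at least $r+1$ indices $m<N$.*

(c) *Let $x_0$ be any point of $\mathbb R^n$ and let the steps be random. Almost surely on the event $x_m\to c$, the sequence is aligned if and only if $\Pi(x_m)\delta(x_m)\ne0$ for infinitely many $m$.*

Part (a) contains the theorem of [1] and is obtained by a standard argument. Parts (b) and (c) apply to the initial points that (a) leaves out. The proof is in Appendix 2, and uses two lemmas from Appendix 1.

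Appendix 2 also shows that, when $\lambda_n$ is simple, every step sequence in $J$ has nonaligned initial points $x_0\ne c$ arbitrarily near $c$. Thus no theorem can cover all initial points and all steps at once.

**4. Perturbation of the first $n$ steps.** We say that *property* (D) *holds at* $x_0$ if the Jacobian determinant of $\Phi_n$ is nonzero almost everywhere in $\mathbb R^n$. Then $x_n$ has a density whenever $(h_0,\dots,h_{n-1})$ has one. Fewer than $n$ steps cannot have this effect.

Put

$$\Delta(x)=\det\big[\delta(x),\,A(x)\delta(x),\,\dots,\,A(x)^{n-1}\delta(x)\big],$$

and let $\mathcal D\varphi(x)=D\varphi(x)\,\delta(x)$ denote differentiation along the gradient. The next theorem is global and does not involve $c$.

THEOREM 2. *Let $f$ be of class $C^\infty$.*

(a) *Suppose that the critical points of $f$ are isolated, and that at each other point some $\mathcal D^k\Delta$, $k\ge0$, is nonzero. Then* (D) *holds at every noncritical point.*

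(b) *If $f$ is real analytic and $\mathcal D^k\Delta(x_0)\ne0$ for some $k\geq0$, then* (D) *holds at $x_0$.*

(c) *For fixed $B$ there is a residual set of functions in $C^\infty(\mathbb R^n)$, with the Whitney topology, for which* (D) *holds at every noncritical point.*

For a quadratic function $T_n\subset K(x_0)$, so the condition $\Delta(x_0)\neq0$ is also necessary.

Property (D) turns a statement about almost every initial point into a statement about the given one. Call a step $h$ *regular* if $I-hA(x)$ is invertible for almost every $x$. Almost every $h$ is regular, by Fubini's theorem. So is every $h>0$ for which the eigenvalues of $hA(x)$ are everywhere less than one.

THEOREM 3. *Let* (D) *hold at $x_0$. Fix any regular steps $h_n,h_{n+1},\dots$, all but finitely many of which lie in $J$. Then for almost all $(h_0,\dots,h_{n-1})\in\mathbb R^n$, if $x_m\to c$, the sequence is aligned.*

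For the functions of Theorem 2(c), therefore, both restrictions on $x_0$ in [1] disappear, and only $n$ steps need be perturbed. The perturbation may be as small as we please, and the later steps may be constant. They must, however, be chosen without reference to the perturbation. Theorems 2 and 3 are proved in Appendix 3.

**5. Perturbation of all the steps.** Property (D) can fail for a function with symmetries, since the iterates may be confined to a subspace. One might expect that they could also be confined to a curved surface, such as the exceptional set in Theorem 1(a). At a maximum with simple eigenvalues this does not happen when all the steps are random.

Let $M$ be the random set of indices $i$ such that $k_i^{(m)}\neq0$ for some $m\ge0$. Let $V_M$ be the span of the $\mu_i$ with $i\in M$. By definition, every $e_m$ lies in $V_M$.

THEOREM 4. *Let $f$ be of class $C^3$, let the $\lambda_i$ be distinct, and let $x_0$ be arbitrary. Let the steps be random, with no restriction on their size.*

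(a) *Almost surely on the event $x_m\to c$, we have $T_m=V_M$ for all large $m$. For each $m$ and each index set $M_0$, the distribution of $e_m$ on the event $\{M=M_0,\ T_m=V_{M_0}\}$ is absolutely continuous in $V_{M_0}$.*

(b) *Suppose that the steps lie in $J$. Almost surely on the event $x_m\to c$, the sequence is aligned if and only if $n\in M$. In particular $R(0)<1$ is sufficient.*

Thus the hypothesis $R(0)<1-\eta$ becomes $R(0)<1$, and $x_0$ may lie at any distance from $c$. The proof is in Appendix 4. It uses the simplicity of the eigenvalues, which Theorems 1 and 3 do not require.

**6. Long steps.** Outside $J$ the component along $\mu_n$ need not be the slowest to decrease. Put

$$P_i(m)=\prod_{j<m}(1-h_j\lambda_i).$$

Suppose that the steps are random and uniformly bounded, and that almost surely

$$m^{-1}\log|P_i(m)|\longrightarrow\chi_i\qquad(i=1,\dots,n),\tag{2}$$

where the $\chi_i$ are finite negative constants. For identically distributed steps with a bounded density, the limits exist and equal $E\log|1-h_0\lambda_i|$. Let $G$ be the event that $e_m\to0$ at least geometrically.

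THEOREM 5. *Let $f$ be of class $C^3$, let the $\lambda_i$ be distinct, and let the steps be as just described. The probability of $G$ tends to one as $x_0\to c$. For any $x_0\neq c$, put $\chi=\max_{i\in M}\chi_i$. Almost surely on $G$, for every $t>0$,*

$$e_m=\sum_{i\in M,\ \chi_i>2\chi}\xi_iP_i(m)\mu_i+O\big(\exp((2\chi+t)m)\big),\tag{3}$$

*where the $\xi_i$ do not depend on $m$ and are all different from zero.*

The essential assertion is the last one. The nonlinear terms almost surely cancel none of the components that stand above their own order of magnitude. Hence the exponential rate of convergence is exactly $\chi$. If a single $i\in M$ has $\chi_i=\chi$, the error lines up with $\pm\mu_i$. The proof is in Appendix 5.

**7. Bibliographical remarks.** The alignment theorem for variable steps is due to Crockett and Chernoff [1]. Bégout, Bolte, Mariotti and Silva [2] study $C^3$ functions whose Hessians at critical points are nondegenerate and have simple eigenvalues. They prove alignment from generic initial points for the gradient flow and its discretization, and obtain rates under nonresonance conditions. They also report closely related independent local results. Steps chosen by exact line search depend on the iterates and behave differently, as Akaike [3] showed for quadratic functions.

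There is a parallel literature on the avoidance of saddle points. Lee, Simchowitz, Jordan and Recht [4] treat almost every initial point. Muşat and Boumal [5, 6] allow variable steps, and make use of the fact that almost every step size pulls null sets back to null sets. Chen, Li and Lu [7] use random steps to reach every initial point for randomized coordinate descent, under a condition on the Hessian. In their method the direction is random as well.

The idea of regarding the steps as controls and following the rank of $\Phi_m$ comes from the theory of accessibility for discrete-time systems; see Jakubczyk and Sontag [8]. Linear iterations are studied from this viewpoint by Jordan [9]. The cone estimates of Appendix 2 go back to Hadamard and Perron, and the variation of constants in Appendix 5 to Lyapunov. What is added here is the comparison of $T_m$ with the Krylov space of the current Hessian, and the conclusions drawn from it for nonquadratic $f$.

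**Appendix 1.** *Two lemmas.* Call an index $m$ *stationary* if $K(x_m)\subset T_m$. This depends only on $h_0,\dots,h_{m-1}$. Differentiation of (1) gives

$$T_{m+1}=(I-h_mA(x_m))\,T_m+\mathbb R\,\delta(x_m).\tag{4}$$

LEMMA 1. *Fix $h_0,\dots,h_{m-1}$. For all but finitely many $h_m$ we have $\dim T_{m+1}\ge\dim T_m$, with strict inequality unless $m$ is stationary.*

*Proof.* Write $A=A(x_m)$ and $\delta=\delta(x_m)$, and discard the values of $h$ for which $I-hA$ is singular. By (4) the dimension does not decrease, and it increases unless $(I-hA)^{-1}\delta\in T_m$. If $m$ is not stationary, some linear form $\ell$ vanishes on $T_m$ but not on $K(x_m)$. The rational function $\ell((I-hA)^{-1}\delta)$ has Taylor coefficients $\ell(A^j\delta)$ at $h=0$. These are not all zero, so the function has finitely many zeros. ∎

In particular, with random steps there are almost surely at most $n$ nonstationary indices.

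LEMMA 2. *Let $E\subset\mathbb R^m$ be measurable, and let $\Psi$ be a $C^1$ map on an open set containing $E$. Let $\mathcal C$ be a closed cone that contains $\Psi(h)-\Psi(\tilde h)$ for all $h,\tilde h\in E$. Then the range of $D\Psi$ lies in $\mathcal C$ almost everywhere on $E$. In particular, $D\Psi=0$ almost everywhere on the zero set of $\Psi$.*

*Proof.* Almost every $h\in E$ is a point of density of $E$. For such an $h$ and any $a\in\mathbb R^m$, the set $E$ contains points $h+ta+o(t)$ as $t\downarrow0$. The corresponding difference quotients lie in $\mathcal C$ and tend to $D\Psi(h)a$. ∎

**Appendix 2.** *Proof of Theorem 1.* Put $b=\epsilon\min\{1,(\lambda_r-\lambda_n)/\lambda_n\}$. For $h\in J$ let $\gamma=1-h\lambda_n$. If $i\le r$, then

$$\gamma-(1-h\lambda_i)\ge b,\qquad \gamma+(1-h\lambda_i)\ge\epsilon\geq b.$$

Hence $|1-h\lambda_i|\le\gamma-b$ and $b\le\gamma\le1-\epsilon$. Let $\mathcal C=\{v:|v^S|\le|v^F|\}$. Choose the ball $U$ so that, for $x\in U$ and $h\in J$:

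- $h\|A(x)-A(c)\|\le b/8$;
- the $n-r$ smallest eigenvalues of $A(x)$ are separated from the others;
- the range of $\Pi(x)$ meets $\mathcal C$ only in $0$.

Let $d$ be the difference of two points of $U$, and $d_+$ the difference of their successors under the same step. Then

$$d_+=(I-hA(c))d+w,\qquad |w|\le\beta|d|,$$

where $\beta\le b/8$, and $\beta\to0$ as both points tend to $c$. Thus $|d_+|\le(1-\epsilon/2)|d|$. Taking one point to be $c$, we see that the iterates stay in $U$ and converge to $c$.

If $t=|d^F|/|d^S|$ is finite and $\beta(1+t)\le b/4$, then

$$|d_+^S|\ge(\gamma-b/4)|d^S|,\qquad t_+\le\frac{(\gamma-b)t+\beta(1+t)}{\gamma-b/4}.\tag{5}$$

This applies whenever $t<1$, and then gives $t_+<1$. So the complement of $\mathcal C$ is preserved.

Take $d=e_m$, with $\beta=\beta_m\to0$. Once $t_m<1$, (5) gives $t_{m+1}\le(1-3b/4)t_m+8\beta_m/(3b)$. Hence $t_m\to0$ and the sequence is aligned. A nonaligned sequence in $U$ therefore has $e_m\in\mathcal C$ for all $m$. It follows that $|e_{m+1}^F|\le(\gamma_m-3b/4)|e_m^F|$, and so

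$$|e_m|\le2|e_0|\prod_{j<m}(\gamma_j-3b/4).$$

Suppose that two nonaligned sequences with the same steps had an initial difference $d_0\notin\mathcal C$. By (5) we should have $|d_m|\ge|d_0^S|\prod_{j<m}(\gamma_j-b/4)$. This contradicts the preceding bound, because $(\gamma-3b/4)/(\gamma-b/4)\le1-b/2$. We have proved:

(6) *For given steps in $J$, any two nonaligned initial points in $U$ differ by a vector in $\mathcal C$.*

These points thus lie on a Lipschitz graph of dimension $r<n$, which is a null set.

Next fix $\tau\ge1$, and let $x_0$ be so near $c$ that $\beta(1+\tau)\le b/4$ along the whole sequence. While $1\le t_m\le\tau$, (5) gives $t_{m+1}\le(1-b/2)t_m$. Hence $t_0\le\tau$ implies alignment. Since $\tau$ is arbitrary, (a) follows.

For (b), let $E\subset J^N$ be the set of initial steps that give a nonaligned sequence. Fix $m\le N$, and fix the steps from $h_m$ on. By (6), applied from time $m$, the values of $\Phi_m$ on the corresponding section of $E$ have their differences in $\mathcal C$. Lemma 2 and Fubini's theorem show that, almost everywhere on $E$,

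$$T_m\subset\mathcal C\qquad(0\le m\le N).$$

A subspace contained in $\mathcal C$ has dimension at most $r$. By Lemma 1, at most $r$ of the indices $m<N$ are then nonstationary. Since $\Pi(x_m)$ is a polynomial in $A(x_m)$, at a stationary index we have

$$\Pi(x_m)\delta(x_m)\in K(x_m)\subset T_m\subset\mathcal C.$$

By the choice of $U$ this vector is zero. This proves (b).

For (c), first let $x_0\in U$. Apply (b) for every $N$ and integrate over the later steps. Almost surely, a nonaligned sequence has $\Pi(x_m)\delta(x_m)\ne0$ for at most $r$ indices. For general $x_0$, apply this conditionally on $h_0,\dots,h_{j-1}$ on the event $x_j\in U$, for each $j$. Conversely, along an aligned sequence $|\Pi(x_m)\delta(x_m)|/|\delta(x_m)|\to1$. ∎

Finally let $\lambda_n$ be simple, and fix the steps. Once $e_m\notin\mathcal C$, the sign of $k_n^{(m)}$ no longer changes. The aligned initial points in $U$ therefore form two disjoint open sets, according to this sign. Both meet every small sphere about $c$. A sphere is connected, so it also contains a nonaligned point.

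**Appendix 3.** *Proof of Theorem 2.* Suppose that (D) fails at a noncritical point $x_0$. (The hypothesis of (b) implies that $x_0$ is noncritical.) The index $0$ is not stationary. By Lemma 1 there are an $m$ with $1\le m<n$ and a set $E\subset\mathbb R^m$ of positive measure on which $m$ is stationary. On $E$ we have $\dim K(x_m)\le m<n$, so $\Delta(x_m)=0$. We shall use the following fact.

(7) *If a smooth function $\varphi$ vanishes at $x_m$ throughout a measurable set $E'\subset E$, then $\mathcal D^k\varphi(x_m)=0$ for all $k$, almost everywhere on $E'$.*

Indeed, Lemma 2 shows that $D\varphi(x_m)$ annihilates $T_m$ almost everywhere on $E'$, and $T_m$ contains $\delta(x_m)$. This proves the case $k=1$, and the rest follows by induction.

In case (b), each analytic function $(\mathcal D^k\Delta)\circ\Phi_m$ vanishes on a set of positive measure, and hence on all of $\mathbb R^m$. Setting all the steps equal to zero gives $\mathcal D^k\Delta(x_0)=0$ for every $k$, a contradiction.

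If the critical points are isolated, they are countable. When $\delta(x_j)\ne0$, the point $x_{j+1}$ is an injective function of $h_j$. So $x_m$ is noncritical for almost all steps, and (7) with $\varphi=\Delta$ proves (a).

For (c), choose coordinates in which $B=I$. Then $\Delta$ is a polynomial in the gradient $g$ and the independent entries of the Hessian $H$. For fixed $g\neq0$ it is a nonzero polynomial in $H$. To see this, take an orthonormal basis in which no coordinate of $g$ vanishes, and let $H$ be diagonal with distinct entries.

Let $\mathcal P$ be the finite set consisting of $\Delta$ and its partial derivatives of all orders with respect to $H$. At any point where $g\neq0$ and $\Delta=0$, the order of vanishing in $H$ is finite. So some $\varphi\in\mathcal P$ satisfies $\varphi=0$ and $\partial_H\varphi\ne0$ there.

For $\varphi\in\mathcal P$, consider the set $Z_\varphi$ of $(n+2)$-jets defined by

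$$g\ne0,\qquad\partial_H\varphi\neq0,\qquad\varphi=\mathcal D\varphi=\dots=\mathcal D^n\varphi=0.$$

Regard $\partial_H\varphi$ as a symmetric matrix $Q$. For $k\geq1$,

$$\mathcal D^k\varphi=\sum_{p,q}Q_{pq}\,D^k(\partial_p\partial_qf)[g,\dots,g]+\text{terms in derivatives of order at most }k+1 .$$

The first term is a linear form in $D^{k+2}f$. On the tensor $v^{\otimes(k+2)}$ it has the value $(v'Qv)(v'g)^k$, which is nonzero for suitable $v$. The $n+1$ equations thus have a triangular system of independent differentials, and $Z_\varphi$ is a submanifold of codimension $n+1$.

Thom's transversality theorem [10, Chapter II, Theorem 4.9] states that the functions whose jet extension is transverse to a given submanifold of a jet space form a residual set. Here the codimension exceeds $n$, so transversality means disjointness. The same theorem shows that the functions with only nondegenerate critical points form a residual set. Let $f$ lie in all of these finitely many residual sets.

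Then $x_m$ is noncritical almost everywhere on $E$. For some $\varphi\in\mathcal P$ there is a subset $E'\subset E$ of positive measure on which $g\ne0$, $\varphi=0$ and $\partial_H\varphi\neq0$ at $x_m$. By (7), the jet of $f$ at $x_m$ lies in $Z_\varphi$ almost everywhere on $E'$. This is a contradiction. ∎

*Proof of Theorem 3.* By the inverse function theorem, a $C^1$ map whose Jacobian is nonzero almost everywhere pulls null sets back to null sets. This applies to $\Phi_n$ and to each regular step. It therefore applies to the map $(h_0,\dots,h_{n-1})\mapsto x_m$ for every $m\geq n$.

For large $m$, let $W_m$ be the set of points of $U$ that do not give alignment with the steps $h_m,h_{m+1},\dots$. By Theorem 1(a), $W_m$ is null. A nonaligned sequence converging to $c$ has $x_m\in W_m$ for some such $m$. The initial steps that produce it thus lie in a countable union of null sets. ∎

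**Appendix 4.** *Proof of Theorem 4.* In a ball $U'$ about $c$, the operator $A(x)$ has simple eigenvalues and $C^1$ unit eigenvectors $u_i(x)$ with $u_i(c)=\mu_i$. The functions $a_i(x)=u_i(x)\cdot\delta(x)$ are of class $C^1$, and $Da_i(c)v=-\lambda_i\,\mu_i\cdot v$. Shrink $U'$ so that the $Da_i(x)$ are linearly independent throughout it. Put $N(x)=\{i:a_i(x)\ne0\}$. Since the eigenvalues are distinct,

$$K(x)=\operatorname{span}\{u_i(x):i\in N(x)\}.$$

Fix $m$ and an index set $N_0$. Consider the steps for which $m$ is stationary, $x_m\in U'$ and $N(x_m)=N_0$. On this set $a_j\circ\Phi_m=0$ for $j\notin N_0$. By Lemma 2, almost everywhere on the set,

$$K(x_m)\subset T_m\subset\bigcap_{j\notin N_0}\ker Da_j(x_m).$$

Both outer spaces have dimension $|N_0|$, so $T_m=K(x_m)$. This space contains $\delta(x_m)$ and is invariant under $A(x_m)$. By (4) and Lemma 1, $T_{m+1}=T_m$ almost surely on the set.

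Almost surely all large indices are stationary. On the event $x_m\to c$ there are therefore, almost surely, a subspace $T$ and an index $m_0$ such that $T_m=K(x_m)=T$ for all $m\ge m_0$. Every step after $m_0$ is parallel to $T$, and the limit is $c$. Hence $e_m\in T$ for $m\geq m_0$. Some set $N_0$ equals $N(x_m)$ for infinitely many $m$. Passing to the limit along these indices gives $T=V_{N_0}$.

We show that $N_0=M$ almost surely. If $k_i^{(m)}\ne0$, then $k_i^{(m+1)}$ is an affine function of $h_m$ that is nonzero at $h_m=0$. It vanishes for at most one value of $h_m$. So $i\in M$ almost surely implies $k_i^{(m)}\neq0$ for all large $m$, and thus $M\subset N_0$. On the other hand, by Lemma 2, $k_i^{(m)}=0$ almost surely implies that $T_m$ is orthogonal to $\mu_i$. Thus $N_0\subset M$.

Where $T_m=V_{M_0}$, the orthogonal projection of $\Phi_m-c$ on $V_{M_0}$ is a submersion, so it pulls null sets back to null sets. On the event $M=M_0$ this projection is $e_m$ itself. This completes (a).

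For (b), if $n\notin M$, then $e_m^S=0$ for all $m$ and there is no alignment. If $n\in M=N_0$, then $\Pi(x_m)\delta(x_m)=a_n(x_m)u_n(x_m)\ne0$ infinitely often, and Theorem 1(c) applies. ∎

**Appendix 5.** *Proof of Theorem 5.* Put $q(e)=\delta(c+e)+A(c)e$. On bounded sets,

$$|q(e)-q(\tilde e)|\le\text{const}\cdot(|e|+|\tilde e|)\,|e-\tilde e|.$$

Almost surely no $P_i(m)$ vanishes, and

$$\frac{k_i^{(m)}}{P_i(m)}=k_i^{(0)}+\sum_{j<m}\frac{h_j\,\mu_i\cdot q(e_j)}{P_i(j+1)}.\tag{8}$$

By (2), for each $t>0$ there is almost surely an integer $C$ such that

$$C^{-1}\exp((\chi_l-t)j)\le|P_l(j)|\le C\exp((\chi_l+t)j)\qquad\text{for all }l,j.\tag{9}$$

Let $\chi^*=\max_l\chi_l$, and take $t$ with $\chi^*+3t<0$. Induction in (8) gives $|e_j|\le2C\exp((\chi^*+t)j)|e_0|$ for all $j$, provided that $|e_0|$ is small in terms of $C$ and $t$. Indeed, the nonlinear terms contribute at most a constant times

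$$\exp((\chi^*+t)j)\,|e_0|^2\sum_{s\geq0}\exp((\chi^*+3t)s).$$

This proves the first assertion.

On $G$, let $\rho=\limsup m^{-1}\log|e_m|<0$. By (8), the corresponding upper limit for $k_i^{(m)}$ is at most $\max(\chi_i,2\rho)$. Only indices in $M$ contribute to $e_m$, so $\rho\le\max(\chi,2\rho)$, and hence $\rho\le\chi$. If $\chi_i>2\chi$, the right side of (8) converges to a limit $\xi_i$. Estimating the tail of that series, and using the preceding bound for the other components, we obtain (3).

It remains to prove that the $\xi_i$ are nonzero. Fix an index set $M_0$, put $\chi=\max_{l\in M_0}\chi_l$, and fix $i\in M_0$ with $\chi_i>2\chi$. Choose $t>0$ with

$$\chi+5t<0,\qquad2\chi-\chi_i+3t<0.$$

For an integer $C$, let $E$ be the set of step sequences for which $M=M_0$, (9) holds, $|e_j|\le C\exp((\chi+t)j)$ for all $j$, and $\xi_i=0$. It suffices to show that each such $E$ has probability zero.

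Take two sequences in $E$ that agree from index $m$ on, and let $d_j$ be the difference of their iterates. For $j\geq m$,

$$d_{j+1}=(I-h_jA(c))d_j+w_j,\qquad|w_j|\le C_1\exp((\chi+t)j)\,|d_j|,$$

where $d_j$ and $w_j$ lie in $V_{M_0}$. The constants $C_1$ and $C_2$ here and below depend neither on $m$ nor on the two sequences. By (9), the product of the linear factors from time $s$ to time $j$ has norm at most $C^2\exp(\chi(j-s)+t(j+s))$ on $V_{M_0}$. For all large $m$ the sum $\sum_{s\ge m}\exp((\chi+3t)s)$ is small, and induction on $j$ gives

$$|d_j|\le2C^2\exp(\chi(j-m)+t(j+m))\,|d_m|\qquad(j\ge m).$$

Both sequences have $\xi_i=0$, and the ratios $P_i(m)/P_i(j+1)$ with $j\geq m$ are the same for both. Therefore

$$\mu_i\cdot d_m=-\sum_{j\ge m}\frac{P_i(m)}{P_i(j+1)}\,\mu_i\cdot w_j .$$

Writing $j=m+s$, we obtain

$$|\mu_i\cdot d_m|\le C_2\,|d_m|\exp((\chi+5t)m)\sum_{s\ge0}\exp((2\chi-\chi_i+3t)s)\le\tfrac12|d_m|$$

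for all $m$ beyond a bound that does not depend on the two sequences.

Apply Lemma 2, with the cone $\{v:|\mu_i\cdot v|\le|v|/2\}$, to the sections of $E$ obtained by fixing the steps from $h_m$ on. By independence and Fubini's theorem, almost surely on $E$ we have $\mu_i\notin T_m$ for all large $m$. But Theorem 4(a) gives $T_m=V_{M_0}\ni\mu_i$ for all large $m$, almost surely on $E$. Hence $E$ has probability zero. ∎

## References

1. J. B. Crockett and H. Chernoff, *Gradient methods of maximization*, Pacific J. Math. **5** (1955), 33–50.
2. P. Bégout, J. Bolte, T. Mariotti and F. J. Silva, *Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent*, arXiv:2604.11213 (2026).
3. H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. **11** (1959), 1–16.
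4. J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, *Gradient descent converges to minimizers*, arXiv:1602.04915 (2016).
5. A.-A. Muşat and N. Boumal, *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804 (2025).
6. A.-A. Muşat and N. Boumal, *A non-autonomous center-stable set theorem for saddle avoidance in optimization*, arXiv:2603.02782 (2026).
7. Z. Chen, Y. Li and J. Lu, *On the global convergence of randomized coordinate gradient descent for non-convex optimization*, arXiv:2101.01323 (2021).
8. B. Jakubczyk and E. D. Sontag, *Controllability of nonlinear discrete-time systems: a Lie-algebraic approach*, SIAM J. Control Optim. **28** (1990), 1–33.
9. J. Jordan, *Reachable sets of numerical iteration schemes*, dissertation, Universität Würzburg, 2008.
10. M. Golubitsky and V. Guillemin, *Stable mappings and their singularities*, Springer, New York, 1973.
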